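\documentclass[11pt]{article}

\usepackage[a4paper, margin=2.1cm]{geometry}
\usepackage{times}
\usepackage{mathrsfs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof that Threshold Pooling Games Are Balanced}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Schlicher, Slikker and van Jaarsveld that threshold pooling games are balanced, and hence have a non-empty core. The model is theirs: an optimally controlled pool of one type of spare part, with Poisson demand, exponential repairs at additive rates, free transfers between stock points, and player-specific capacities, holding costs and downtime costs. We add up the stock levels of the coalitions with balanced weights and round the total, using one random shift for the whole horizon. No structural property of value functions or optimal policies is needed.
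\end{abstract}

\section{Introduction}

Organizations that operate the same equipment, such as defense departments flying the same aircraft, can save money by keeping their spare parts in a \emph{joint pool}. For the pool to last, its costs must be divided so that no group of members is better off alone. In the language of cooperative game theory, the \emph{core} must be non-empty. \citet{SSJ} show that this depends on how the pool is run. Under \emph{full pooling}, where every request is served while stock lasts, the core can be empty. Under \emph{threshold pooling}, where the stock level and the acceptance of requests are optimized, it never is. Their model, recalled in Section~\ref{sec:model}, has a single part type, Poisson demand, exponential repairs at additive rates and free transfers within the pool.

In this paper, we give a new proof of the second result, for the same model. The idea is to let all coalitions face the same demands and repairs, and to \emph{average} their stock levels with balanced weights. Since the constraints and costs are linear, this gives a way to run the grand coalition at exactly the weighted cost, except that its total stock $y_t$ at time $t$ may be fractional. We then \emph{round}: the grand coalition holds $\lfloor y_t+u\rfloor$ parts at its cheapest stock points, with the same $u\in[0,1)$ at all times. This is feasible for every $u$, and on average over $u$ it costs nothing extra.

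The closest earlier proofs are those of \citet{SSJ} and of \citet{SSJH}, who developed the method for a model without holding costs. We know of no other proof of the theorem. The argument of \citet{SSJ} takes twelve lemmas and four auxiliary value functions. It reduces the state space to one dimension, makes copies of the coalitions, merges the copies into a system with batch arrivals, and shows that the value function of this system is convex and piecewise linear. We keep two of its ideas: the common demands and repairs, and storing parts at the cheapest stock points first. The reduction, the copies, the auxiliary value functions and the convexity analysis all drop out. In their place we use that the map $y\mapsto\lfloor y+u\rfloor$ is monotone, commutes with adding $1$, and has mean $y$. Like the original, our proof uses a standard limit theorem for Markov decision processes, and the Bondareva--Shapley theorem to pass to the core.

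Both of our steps have a history in other settings. Averaging with balanced weights is the classical argument of \citet{SS} for market games. Its dual form appears in \citet{Owen} and, for inventory games, in \citet{CZ}. Rounding with one uniform shift goes back to systematic sampling \citep{Madow}. \citet{BTV} use dependent rounding to prove integrality of polyhedra, and \citet{DEHLS} use a single shift to round a whole trajectory in the $k$-server problem on the line. Our rounding lemma is an integrality result of the kind that \citet{CDJ} obtain for other stochastic inventory models through total unimodularity and piecewise linearity. Our contribution is to show that these two elementary devices suffice for threshold pooling games.

Section~\ref{sec:prelim} states the two standard results, and Section~\ref{sec:model} describes the game. The theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} closes with some remarks. The appendix contains the proofs of our two lemmas.

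\section{Preliminaries}\label{sec:prelim}

This section fixes terminology and states the two theorems that we take from the literature.

\subsection{Finite Markov decision processes}

A \emph{finite Markov decision process} (MDP) has finitely many states $y$ and a finite non-empty action set $\mathscr{A}(y)$ in each of them. Action $a$ costs $\mathscr{C}(y,a)$ and leads to state $y'$ with probability $p(y'\mid y,a)$. The \emph{value function} is given by $V_0=0$ and
\[
V_{T+1}(y)=\min_{a\in\mathscr{A}(y)}\Big\{\mathscr{C}(y,a)+\sum_{y'}p(y'\mid y,a)\,V_T(y')\Big\}.
\]
Let $J^*(y)$ be the minimal long-run average expected cost per epoch from initial state $y$. The following holds without any assumption on the chain structure \citep[Sections 9.1 and 9.4]{Puterman}.

\begin{theorem}\label{thm:mdp}
In every finite MDP, $J^*(y)=\lim_{T\to\infty}V_T(y)/T$ for every state $y$.
\end{theorem}

\subsection{Cooperative games and balancedness}

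A \emph{game} $(N,c)$ consists of a player set $N=\{1,\dots,n\}$ and a cost $c(S)$ for each $S\subseteq N$, with $c(\emptyset)=0$. A \emph{coalition} is a non-empty subset of $N$, and sums over $S$ run over all coalitions. The \emph{core} is the set of $x\in\mathbb{R}^N$ with $\sum_{i\in N}x_i=c(N)$ and $\sum_{i\in S}x_i\le c(S)$ for every coalition $S$.

Let $\one_S(i)$ be $1$ if $i\in S$ and $0$ otherwise. A \emph{balanced map} $\kappa$ gives each coalition a weight $\kappa_S\ge0$ such that
\begin{equation}\label{eq:kappa}
\sum_S\kappa_S\,\one_S(i)=1\qquad\text{for all } i\in N.
\end{equation}
The game is \emph{balanced} if $\sum_S\kappa_S\,c(S)\ge c(N)$ for every balanced map $\kappa$. The next theorem is due to \citet{Bondareva} and \citet{Shapley}.

\begin{theorem}\label{thm:bs}
The games with a non-empty core are exactly the balanced games.
\end{theorem}

\section{The pooling situation and its game}\label{sec:model}

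We now recall the model of \citet[Section 3]{SSJ}, in notation that displays its linearity.

\subsection{Joint spare parts pooling situation}

A \emph{joint spare parts pooling situation} is a tuple $\theta=(N,\lambda,C,h,\mu,d)$. Player $i$ has Poisson demand at rate $\lambda_i>0$ and contributes $\mu_i\ge0$ to the exponential repair rate. The player owns a stock point with capacity $C_i\in\mathbb{N}_0$, where holding a part costs $h_i\ge0$ per time unit. Each demand of player $i$ that is not served from stock causes a downtime cost $d_i\ge0$. Players are numbered so that $h_1\le\dots\le h_n$.

A coalition uses the stock points and repair rates of its members. When a member has a demand, the coalition either serves it from any of its non-empty stock points or rejects it. When a repair can be completed, the coalition either stores the part at any of its stock points with room or declines it. Declining is how the model expresses the choice of how many parts to stock. The \emph{threshold pooling game} $(N,c^\theta)$ assigns to each coalition its minimal long-run average cost per time unit.\footnote{The name refers to the threshold form of an optimal policy, for which \citet{SSJ} refer to \citet{Ha}. As in their proof, we work with the optimum over all policies.}

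\subsection{MDP formulation}

Fix $\theta$, and let $\gamma=\sum_{i\in N}(\lambda_i+\mu_i)$ and $h^*=h/\gamma$. After uniformization at rate $\gamma$, exactly one \emph{event} $e$ occurs in each epoch. It is a demand $i^-$ with probability $q(i^-)=\lambda_i/\gamma$, or a repair $i^+$ with probability $q(i^+)=\mu_i/\gamma$, where $i\in N$. For $z\in\mathbb{R}^N$ we write $|z|=\sum_{j\in N}z_j$, and we compare vectors coordinatewise.

The states of coalition $S$ are the integer vectors $z\in\mathbb{Z}^N$ with
\begin{equation}\label{eq:cap}
0\le z_j\le \one_S(j)\,C_j\qquad\text{for all } j\in N.
\end{equation}
Upon event $e$, the coalition may move from state $z$ to any state $z'$ that satisfies
\begin{equation}\label{eq:move}
\begin{aligned}
z'\le z\quad&\text{and}\quad |z|-|z'|\le\one_S(i)&&\text{if } e=i^-,\\
z'\ge z\quad&\text{and}\quad |z'|-|z|\le\one_S(i)&&\text{if } e=i^+.
\end{aligned}
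\end{equation}
So an event of a member removes or adds at most one part, and an event of an outsider changes nothing. The cost of the epoch is
\begin{equation}\label{eq:cost}
k^S(z,e,z')=h^*\cdot z+
\begin{cases}
d_i\,\big(\one_S(i)-|z|+|z'|\big)&\text{if } e=i^-,\\
0&\text{if } e=i^+.
\end{cases}
\end{equation}
An action selects one permitted $z'$ for each event, and its cost is the $q$-average of \eqref{eq:cost}. This is the MDP of \citet[Section 3.3]{SSJ}, with states padded by zeros outside $S$. The selections for different events do not constrain each other, so its value function is given by $W^S_0=0$ and
\begin{equation}\label{eq:W}
W^S_{T+1}(z)=\sum_e q(e)\,\min_{z'}\big\{k^S(z,e,z')+W^S_T(z')\big\},
\end{equation}
where $z'$ ranges over the states permitted by \eqref{eq:move}. The coalitional value $c^\theta(S)$ is $\gamma$ times the minimal average cost per epoch. We start from the empty pool,\footnote{The initial state is immaterial. If $\sum_{i\in S}\mu_i>0$, the coalition can get from any state to any other in finite expected time. Otherwise only finitely many demands can be served, it is optimal to empty the pool, and the value is $\sum_{i\in S}\lambda_id_i$ from every state.} so Theorem~\ref{thm:mdp} gives
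\begin{equation}\label{eq:limit}
c^\theta(S)=\gamma\lim_{T\to\infty}\frac{W^S_T(0)}{T}.
\end{equation}

\section{Core non-emptiness by averaging and rounding}\label{sec:main}

We prove the balancedness inequality for each finite horizon $T$, in two steps. Let $E_1,\dots,E_T$ be independent events with distribution $q$. The same sequence is used for all coalitions.

\begin{definition}
A \emph{plan} for coalition $S$ is a sequence $Z=(Z_0,\dots,Z_T)$ of random vectors in $\mathbb{R}^N$, with $Z_0=0$, such that for $t=1,\dots,T$ the vector $Z_t$ is a function of $E_1,\dots,E_t$, it satisfies \eqref{eq:cap}, and the triple $(Z_{t-1},E_t,Z_t)$ satisfies \eqref{eq:move}. The plan is \emph{integral} if every $Z_t$ takes values in $\mathbb{Z}^N$. Its cost is
\[
K^S(Z)=\mathbb{E}\sum_{t=1}^T k^S(Z_{t-1},E_t,Z_t).
\]
\end{definition}

Ordinary backward induction gives
\begin{equation}\label{eq:plans}
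W^S_T(0)=\min\big\{K^S(Z): Z\text{ is an integral plan for } S\big\}.
\end{equation}
Indeed, allow any initial state for a moment. To choose an integral plan is to choose, separately for each value of $E_1$, a permitted next state and an integral plan from that state for the remaining $T-1$ epochs. The minimal costs therefore satisfy recursion \eqref{eq:W}.

\subsection{Step 1: Averaging the plans of the coalitions}

Formulas \eqref{eq:cap}--\eqref{eq:cost} are linear in the stock levels and $\one_S$ jointly. For this reason, balanced weights turn plans for the coalitions into a plan for the grand coalition.

\begin{lemma}\label{lem:average}
Let $\kappa$ be a balanced map, and let $Z^S$ be a plan for $S$ for each coalition $S$. Then $Z=\sum_S\kappa_SZ^S$ is a plan for $N$, and $K^N(Z)=\sum_S\kappa_S\,K^S(Z^S)$.
\end{lemma}

\subsection{Step 2: Rounding the averaged plan}

The averaged plan may hold fractions of parts. We round its total stock and store the result as cheaply as possible. Let $C_N=\sum_{j\in N}C_j$. For real $y\in[0,C_N]$, let $\varphi(y)\in\mathbb{R}^N$ be the result of filling the stock points in the order $1,\dots,n$ with a total amount $y$:
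\[
\varphi_j(y)=\min\Big\{C_j,\ \max\Big\{0,\ y-\sum_{l<j}C_l\Big\}\Big\}.
\]

\begin{lemma}\label{lem:round}
Let $Z$ be a plan for $N$. For every $u\in[0,1)$, the vectors
\[
X^u_t=\varphi\big(\lfloor\,|Z_t|+u\,\rfloor\big),\qquad t=0,\dots,T,
\]
form an integral plan $X^u$ for $N$. Moreover, $\int_0^1K^N(X^u)\,du\le K^N(Z)$.
\end{lemma}

The two lemmas combine into the theorem of \citet[Theorem 3]{SSJ}.

\begin{theorem}\label{thm:main}
For every joint spare parts pooling situation $\theta$, the threshold pooling game $(N,c^\theta)$ is balanced.
\end{theorem}

\begin{proof}
Let $\kappa$ be a balanced map and $T\ge1$. For each coalition $S$, take an integral plan $Z^S$ that attains the minimum in \eqref{eq:plans}. Let $Z=\sum_S\kappa_SZ^S$, and let $X^u$ be as in Lemma~\ref{lem:round}. Then
\begin{equation}\label{eq:chain}
\sum_S\kappa_S\,W^S_T(0)\;=\;K^N(Z)\;\ge\;\int_0^1K^N(X^u)\,du\;\ge\;W^N_T(0).
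\end{equation}
The equality is Lemma~\ref{lem:average} and the first inequality is Lemma~\ref{lem:round}. The second inequality follows from \eqref{eq:plans}, because each $X^u$ is an integral plan for $N$. Multiply by $\gamma/T$ and let $T\to\infty$. By \eqref{eq:limit}, we obtain $\sum_S\kappa_S\,c^\theta(S)\ge c^\theta(N)$.
\end{proof}

Theorem~\ref{thm:bs} now yields a stable cost allocation.

\begin{corollary}
The core of every threshold pooling game is non-empty.
\end{corollary}

We end this section by following the construction along one sequence of events.

\begin{example}
Let $N=\{1,2,3\}$ and $C=(1,1,1)$, and give weight $\frac12$ to each two-player coalition. The table shows possible total stocks of these coalitions after each event, followed by the averaged and rounded totals.
\begin{center}
\begin{tabular}{l|ccccc}\hline
event & start & $1^+$ & $2^+$ & $3^-$ & $1^-$\\ \hline
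coalition $\{1,2\}$ & 0&1&1&1&0\\
coalition $\{1,3\}$ & 0&1&1&1&0\\
coalition $\{2,3\}$ & 0&0&1&0&0\\ \hline
$|Z_t|$ & 0&1&$3/2$&1&0\\
$|X^u_t|$ for $u<1/2$ & 0&1&1&1&0\\
$|X^u_t|$ for $u\ge1/2$ & 0&1&2&1&0\\ \hline
\end{tabular}
\end{center}
The demand of player 3 is rejected by $\{1,3\}$ and served by $\{2,3\}$, at a weighted cost of $d_3/2$. The grand coalition rejects it exactly when $u<1/2$, and so also pays $d_3/2$ on average. \hfill$\triangle$
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

We have derived the stability of threshold pooling from two facts: the model is linear, and fractional stock gives no advantage. The proof also shows where full pooling differs. The obligation to serve a demand whenever stock is available is not preserved by averaging, since one coalition may be out of stock while another is not.

Lemmas~\ref{lem:average} and~\ref{lem:round} are proved for each sequence of events separately. Hence, for a fixed horizon and empty initial stock, \eqref{eq:chain} remains true for any joint distribution of $E_1,\dots,E_T$ that is common to all coalitions and unaffected by their decisions, provided that $W^S_T(0)$ is defined by \eqref{eq:plans}. This covers correlated and time-varying demand over a finite horizon.

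Like the original proof, ours gives no formula for a core allocation. It also relies on there being one part type and free transfers, so that only one number has to be rounded in each epoch. In richer networks integrality can fail, as \citet{BDJM} show for distribution systems with stochastic demand.

\section{Appendix}

\noindent\underline{Proof of Lemma \ref{lem:average}}\medskip

\noindent We have $Z_0=0$, and $Z_t$ is a function of $E_1,\dots,E_t$. Fix a sequence of events and an epoch $t$. Write down \eqref{eq:cap}, \eqref{eq:move} and \eqref{eq:cost} for $Z^S$, multiply by $\kappa_S\ge0$, and sum over $S$. This replaces $Z^S$ by $Z$ and, by \eqref{eq:kappa}, it replaces $\one_S$ by $\one_N$. So $Z$ satisfies \eqref{eq:cap} and \eqref{eq:move} for $N$, and
\[
\sum_S\kappa_S\,k^S(Z^S_{t-1},E_t,Z^S_t)=k^N(Z_{t-1},E_t,Z_t).
\]
Now sum over $t$ and take expectations. \hfill$\square$\bigskip

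\noindent\underline{Proof of Lemma \ref{lem:round}}\medskip

\noindent By its definition, $\varphi$ is non-decreasing, with $0\le\varphi(y)\le C$ and $|\varphi(y)|=y$. Since the capacities are integers, $\varphi$ maps integers to integer vectors and is affine between consecutive integers. It is also the cheapest way to store a given total:
\begin{equation}\label{eq:cheap}
h^*\cdot\varphi(|z|)\le h^*\cdot z\qquad\text{for all } z\in\mathbb{R}^N\text{ with } 0\le z\le C.
\end{equation}
To see this, put $x=\varphi(|z|)$ and choose $m\in N$ such that $x_j=C_j$ for $j<m$ and $x_j=0$ for $j>m$. As $|x|=|z|$, we have $h^*\cdot(z-x)=\sum_j(h^*_j-h^*_m)(z_j-x_j)$, and every term of this sum is non-negative.\medskip

\noindent\emph{Feasibility.} Fix $u\in[0,1)$. From $0\le|Z_t|\le C_N$ we get $\lfloor|Z_t|+u\rfloor\in\{0,\dots,C_N\}$. So $X^u_t$ is a well-defined integer vector that satisfies \eqref{eq:cap}. It is a function of $E_1,\dots,E_t$, and $X^u_0=0$. For real $y$ and $y'$,
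\[
y'\le y\le y'+1\quad\text{implies}\quad\lfloor y'+u\rfloor\le\lfloor y+u\rfloor\le\lfloor y'+u\rfloor+1.
\]
Apply this to $(y,y')=(|Z_{t-1}|,|Z_t|)$ if $E_t$ is a demand, and to $(y,y')=(|Z_t|,|Z_{t-1}|)$ if $E_t$ is a repair. Since $\varphi$ is non-decreasing and preserves totals, $(X^u_{t-1},E_t,X^u_t)$ satisfies \eqref{eq:move}.\medskip

\noindent\emph{Cost.} Let $y\in[0,C_N]$ and let $u$ be uniform on $[0,1)$. Then $\lfloor y+u\rfloor$ equals $\lfloor y\rfloor+1$ with probability $y-\lfloor y\rfloor$, and $\lfloor y\rfloor$ otherwise. As $\varphi$ is affine between consecutive integers, $\int_0^1\varphi(\lfloor y+u\rfloor)\,du=\varphi(y)$. Hence, for every sequence of events and every epoch $t$,
\[
\int_0^1k^N(X^u_{t-1},E_t,X^u_t)\,du=k^N\big(\varphi(|Z_{t-1}|),E_t,\varphi(|Z_t|)\big)\le k^N(Z_{t-1},E_t,Z_t).
\]
The equality uses that $k^N(z,e,z')$ is affine in $(z,z')$. For the inequality, the downtime term in \eqref{eq:cost} depends only on the totals and so is the same on both sides, while the holding terms are compared by \eqref{eq:cheap}. Summing over $t$ and taking the expectation, which is a finite sum, gives $\int_0^1K^N(X^u)\,du\le K^N(Z)$. \hfill$\square$

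\end{document}
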